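\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Joint Access Point Selection and Signal Design for Gaussian Uplinks: A Square-Root Threshold for Water-Filling and Tight Efficiency Bounds}
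\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an uplink in which selfish users choose among access points (APs) that occupy disjoint bands with Gaussian noise. Each user picks an AP and an arbitrary power-limited input distribution on blocks of $n$ symbols. Its payoff is the mutual information per symbol between its input and the AP's output, so the receiver may exploit the structure of the interference. A user ignores gains of at most $\epsilon$. We show that, for a fixed network, the equilibria change character when $\epsilon$ is of order $n^{-1/2}$. If $\epsilon\sqrt n\to0$, the centered signal at every AP approaches the Gaussian water-filling signal in relative entropy per symbol. If $\epsilon\sqrt n$ exceeds a constant, every Pareto optimal rate vector is within $O(n^{-1/2})$ of an equilibrium that even resists coalitions. We then find the worst-case efficiency of equilibria with decodable codes, as $\epsilon\to0$ at any speed. An equilibrium that delivers $b$ nats per channel is within $\log(1+b)$ nats per channel of the sum capacity of its own association, and it delivers at least half the sum capacity of the best association. Both bounds are tight. For long codes, one pass of greedy AP selection and water-filling reaches such an equilibrium. The results cover multi-carrier and multi-antenna channels.
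\end{abstract}

\section{Introduction}
This paper concerns a wireless uplink with several access points (APs) and several selfish mobile users (MUs). Each MU decides which AP to join and what to transmit. We ask which operating points are stable, and how much throughput they lose.

Hong, Garcia, Barrera and Wilson \cite{hong} formulate this problem as a game in which a MU chooses an AP and a power allocation. They prove that a pure equilibrium exists and give distributed algorithms that reach one. At an equilibrium, the powers at each AP form the multiuser water-filling (WF) solution \cite{cheng,yu}. They leave open how to quantify the efficiency of the equilibria and how to improve it. Their model, like most of the literature on WF games \cite{lai,perlaza}, prescribes Gaussian signals and receivers that treat interference as Gaussian noise. A selfish MU, however, also chooses its code. It is therefore natural to ask whether WF is a consequence of selfishness or of this prescription.

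Several works bear on the question. Reference \cite{lai} studies a single AP with fading. There the equilibrium is the sum capacity point. An AP that announces a decoding order can also reach the corners of the capacity region, while the other boundary points are reached through a repeated game. References \cite{gajic,altman} study games in which the MUs select rates within a given region. Reference \cite{amor} finds the approximate equilibria of the scalar Gaussian multiple access channel (MAC) for prescribed receiver configurations. Berry and Tse \cite{berry} allow arbitrary encoders and decoders, and determine the equilibrium region of the two-user scalar Gaussian interference channel to within one bit. In their definition a user ignores small gains, and the blocklength is unrestricted.

We use a mutual information version of the Berry--Tse game, and we keep both the blocklength $n$ and the tolerance $\epsilon$ explicit. The APs use disjoint bands, as in \cite{hong}. The numbers of MUs, APs, channels and antennas are arbitrary, but stay fixed as $n$ grows. Our results are as follows.

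\emph{1) A threshold at $\epsilon\asymp n^{-1/2}$.} At every $\epsilon$-equilibrium, the centered signal at each AP is within $O((\epsilon\sqrt n)^{1/3})$ of the Gaussian WF signal, in relative entropy per symbol (Theorem \ref{thmBelow}). With a tolerance $O(n^{-1/2})$, on the other hand, equilibria of the one-shot game approach every Pareto optimal rate vector (Theorem \ref{thmAbove}). For a single AP, such a vector can be approached with tolerance $o(n^{-1/2})$ if and only if it attains the sum capacity (Theorem \ref{thmSharp}).

\emph{2) Tight efficiency bounds.} Let $\epsilon\to0$ at any speed, and suppose that the APs can decode the codes in use. If the equilibrium delivers $b$ nats per channel, then the sum capacity per channel is at most $b+\log(1+b)$ for its own association, and at most $2b$ for every association (Corollary \ref{corEff}). Neither bound involves the number of MUs, and neither can be improved (Proposition \ref{propTight}).

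\emph{3) An equilibrium in one pass.} If each MU in turn water-fills at its best AP and then keeps the resulting rate, the outcome is an equilibrium in the limit of long codes (Proposition \ref{propPass}). No MU ever changes its AP.

To our knowledge, neither the threshold nor the $\log(1+b)$ law has appeared before. The proofs borrow several ideas. Interpolating toward a Gaussian and measuring progress by Fisher information goes back to Stam and Barron \cite{stam,barron}. Our gradient bound for Gaussian mixtures is that of Jiang and Zhang \cite{jiang}. Polyanskiy and Verd\'u \cite{pv} use the Poincar\'e inequality to obtain $O(\sqrt n)$ terms for the output of a single-user code. Our code constructions are standard random coding and soft covering \cite{steinberg}. The factor two follows Vetta's argument \cite{vetta}; the same factor appears for other association models in \cite{honggarcia,thek}.

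Section \ref{secModel} sets up the game. Section \ref{secThreshold} presents the threshold, Section \ref{secEff} the efficiency bounds, and Section \ref{secAlg} the algorithm and the worst-case examples. Section \ref{secConc} concludes. The longer proofs are in the Appendix.

\emph{Notations}: Logarithms are natural. We write $h$, $H$ and $D$ for differential entropy, entropy and relative entropy, $\|\cdot\|_F$ for the Frobenius norm, and $\mathsf N(v,\bS)$ for a Gaussian law. For a vector $\br$ and a set $\cA$, we write $r(\cA)=\sum_{i\in\cA}r_i$. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the network, and never on $n$, $\epsilon$ or the inputs.

\section{The Joint AP Selection and Signal Design Problem}\label{secModel}
\subsection{System Model}
Let $\cN=\{1,\dots,N\}$ be the MUs and $\cW=\{1,\dots,W\}$ the APs. AP $w$ observes $K_w$ complex channels, that is, $2K_w$ real dimensions per symbol. Put $K=\sum_wK_w$. The channel from MU $i$ to AP $w$ is a fixed real matrix $\bH_{i,w}$ with $2K_w$ rows, and MU $i$ has power budget $P_i$. In the multi-carrier model of \cite{hong}, with gain-to-noise ratios $g^k_{i,w}$, the matrix is diagonal with each entry $(2g^k_{i,w})^{1/2}$ appearing twice.

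An association profile $\ba\in\cW^N$ assigns MU $i$ to AP $\ba[i]$. Let $\cN_w=\{i:\ba[i]=w\}$. Over a block of $n$ symbols, MU $i$ sends a random vector $X_i=(X_i(1),\dots,X_i(n))$ with $\E\|X_i\|^2\le nP_i$. AP $w$ receives
\begin{equation}
Y_w=Z_w+\sum_{i\in\cN_w}S_i,\qquad S_i=(\bI_n\otimes\bH_{i,w})X_i,\qquad Z_w\sim\mathsf N(0,\bI).
\end{equation}
We make three assumptions.

\noindent\textbf{A-1)} The APs use disjoint bands, and each MU transmits to one AP.\\
\textbf{A-2)} The inputs and the noises are mutually independent.\\
\textbf{A-3)} An AP knows the distributions of its MUs' inputs and may use them in decoding.

Assumption A-3) replaces the low-complexity receivers of \cite{hong}. For Gaussian inputs the two give the same rates. For long codes, A-3) allows interference cancellation.

\subsection{A Non-Cooperative Game Formulation}
In the game $\cG_n$, a strategy of MU $i$ is an AP together with a feasible distribution of $X_i$. Its payoff is
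\begin{equation}
R_i=\tfrac1nI(X_i;Y_{\ba[i]}).
\end{equation}
An outer code over independent blocks achieves this rate. We do not divide rates by $K$. We extend the joint equilibrium profile (JEP) of \cite{hong} as follows.

\begin{definition}
A strategy profile of $\cG_n$ is an $\epsilon$-JEP if no MU can increase its payoff by more than $\epsilon$ by changing its AP, its input distribution, or both.
\end{definition}

A Gaussian input is a best reply to Gaussian interference. Hence every JEP of \cite{hong}, repeated independently over the $n$ symbols, is a $0$-JEP of $\cG_n$.

\subsection{The Potential Function and the Capacity Region}
For $\cA\subseteq\cN_w$, define
\[
F_w(\cA)=\frac1n\Big[h\Big(Z_w+\sum_{i\in\cA}S_i\Big)-h(Z_w)\Big].
\]
Put $\Phi_w=F_w(\cN_w)$ and $\Phi=\sum_w\Phi_w$. Since $R_i=\Phi_w-F_w(\cN_w\setminus\{i\})$ for $i\in\cN_w$, the function $\Phi$ is an exact potential of $\cG_n$. The throughputs are $T_w=R(\cN_w)$ and $T=\sum_wT_w$.

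Let $U,V,Y$ be independent with finite second moments, and let $Y$ contain an independent standard Gaussian summand. Data processing gives $I(U;Y+U+V)\le I(U;Y+U)$, that is (see \cite{madiman}),
\begin{equation}\label{eqSub}
h(Y+U+V)-h(Y+V)\le h(Y+U)-h(Y).
\end{equation}
Thus $F_w$ is submodular. Adding the members of $\cA$ one at a time, we get
\begin{equation}\label{eqMarg}
R(\cA)\le F_w(\cA\cup\cB)-F_w(\cB)\quad\text{for disjoint }\cA,\cB\subseteq\cN_w.
\end{equation}
In particular $T_w\le\Phi_w$.

A covariance profile $\bQ=(\bQ_i)_i$ is feasible if $\bQ_i\succeq0$ and $\tr\bQ_i\le P_i$. Define
\[
C_w(\cA;\bQ)=\frac12\log\det\Big(\bI+\sum_{i\in\cA}\bH_{i,w}\bQ_i\bH_{i,w}^\top\Big).
\]
This is $F_w$ for memoryless Gaussian inputs, so it is submodular in $\cA$. Given any inputs, the averages $\bar\bQ_i=\frac1n\sum_{\tau}\operatorname{Cov}X_i(\tau)$ are feasible. The maximum entropy property of the Gaussian and the concavity of $\log\det$ give
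\begin{equation}\label{eqMax}
F_w(\cA)\le C_w(\cA;\bar\bQ).
\end{equation}

The sum capacity of AP $w$ is $C_w(\ba)=\max_{\bQ}C_w(\cN_w;\bQ)$. The maximizers $\bQ^*$ are the multiuser WF solutions \cite{yu}. By strict concavity they share one received covariance,
\[
\bS^*_w=\bI+\sum_{i\in\cN_w}\bH_{i,w}\bQ_i^*\bH_{i,w}^\top.
\]
Put $C(\ba)=\sum_wC_w(\ba)$ and $C^*=\max_\ba C(\ba)$.

\begin{definition}
A configuration is a triple $(\ba,\bQ,\br)$ with $\bQ$ feasible, $\br\ge0$, and
\begin{equation}\label{eqConf}
r(\cA)\le C_w(\cA;\bQ)\quad\text{for all }w\text{ and }\cA\subseteq\cN_w.
\end{equation}
It is stable if no MU $i$ can obtain a configuration with a larger $r_i$ by changing only $(\ba[i],\bQ_i,r_i)$.
\end{definition}

Let $\cR$ be the set of rate vectors of configurations. It is the union, over all associations, of the products of the MAC capacity regions \cite{cheng,tse,yu}. A vector $\br\in\cR$ is Pareto optimal if no other $\br'\in\cR$ satisfies $\br'\ge\br$. A configuration with a Pareto optimal rate vector is clearly stable.

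\section{Properties of the JEP: The Square-Root Threshold}\label{secThreshold}
Our first result shows that MUs who react to gains much smaller than $n^{-1/2}$ are forced into WF. It assumes nothing about the inputs beyond independence and the power constraint.

\begin{theorem}\label{thmBelow}
For all $n\ge1$ and $\epsilon\ge0$, every $\epsilon$-JEP of $\cG_n$ satisfies, at every AP $w$,
\begin{equation}\label{eqBelow}
\frac1nD\big(Y_w-\E Y_w\,\big\|\,\mathsf N(0,\bI_n\otimes\bS_w^*)\big)\le C_w(\ba)-\Phi_w\le c\,(\epsilon\sqrt n)^{1/3}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{appBelow}. By \eqref{eqMax}, the average covariances $\bar\bQ$ then solve the multiuser WF problem to the same accuracy.

\begin{remark}
The argument of \cite{hong} rests on the joint concavity of the potential in the powers. That argument is not available here, because the output law is a convolution of the strategies. We instead test each MU with a small step toward its Gaussian WF input. The first-order gains add up to a Fisher information expression that dominates $C_w(\ba)-\Phi_w$. The main work is to show that this expansion remains accurate for steps up to order $n^{-1/2}$, whatever the codes.
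\end{remark}

Once the tolerance reaches a constant times $n^{-1/2}$, many more equilibria appear.

\begin{theorem}\label{thmAbove}
There is a constant $c$ with the following property. For every stable configuration $(\ba,\bQ,\br)$ and every $n$, the game $\cG_n$ has a $(c/\sqrt n)$-JEP with association $\ba$ and finitely supported inputs such that
\[
|R_i-r_i|\le c/\sqrt n,\qquad \tfrac1nH(X_i\mid Y_{\ba[i]})\le c/\sqrt n\qquad\text{for all }i.
\]
If $\br$ is Pareto optimal, then in addition no coalition of MUs can change its strategies so that each member gains more than $c/\sqrt n$.
\end{theorem}

The proof is in Appendix \ref{appAbove}. The inputs of a coalition remain independent, as required by A-2). The idea is that an AP which has decoded the deviating MUs can subtract them and still decode everyone else. A profitable deviation would therefore be a Pareto improvement.

We say that $\br$ is \emph{sustained at tolerance $\epsilon_n$} if, for all large $n$, there are $\epsilon_n$-JEPs of $\cG_n$ whose payoff vectors converge to $\br$. The next theorem, proved in Appendix \ref{appSharp}, shows that the scale $n^{-1/2}$ is exact.

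\begin{theorem}\label{thmSharp}
Let $\br\in\cR$ be Pareto optimal.
\begin{enumerate}
\item The vector $\br$ is sustained at tolerance $c\,n^{-1/2}$.
\item If $\br$ is sustained at a tolerance with $\liminf\epsilon_n\sqrt n=0$, then $r(\cN)=C(\ba)$ for some $\ba$.
\item If $W=1$ and $r(\cN)=C^*$, then $\br$ is sustained at tolerance $c\,n^{-2/3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The threshold is already visible with one AP, two channels and two MUs. Let $P_1=P_2=1$, and let the gains be $(1,1)$ and $(1,0)$. The rate $2\log\frac32$ is the single-user capacity of MU 1, and it forces equal powers on the two channels. Hence $\br=(2\log\frac32,\log\frac53)$ is Pareto optimal. Its sum is $\log\frac{15}4$, whereas $C^*=\log4$. So $\br$ is sustained at tolerance $c/\sqrt n$ and at no tolerance $o(n^{-1/2})$. In particular, $\sqrt n$ cannot be replaced in \eqref{eqBelow} by any function of smaller order.
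\end{remark}

\section{The Efficiency of the JEP}\label{secEff}
Above the threshold, an equilibrium need not water-fill. Its loss can nevertheless be bounded uniformly in the blocklength.

\begin{theorem}\label{thmEff}
For all $n\ge1$ and $\epsilon\ge0$, every $\epsilon$-JEP of $\cG_n$ satisfies
\begin{align}
C(\ba)&\le\Phi+K\log(1+T/K)+c\sqrt\epsilon,\label{eqLog}\\
C^*&\le\Phi+T+N\epsilon.\label{eqTwo}
\end{align}
\end{theorem}

\begin{proof}
For \eqref{eqLog} we may assume $\epsilon\le1$, by enlarging $c$. Fix $w$, a WF solution $\bQ^*$ and $t\in(0,1]$. Take fresh independent vectors $G_i\sim\mathsf N(0,\bI_n\otimes\bQ_i^*)$ and $Z'\sim\mathsf N(0,\bI)$. Put $V_i=(\bI_n\otimes\bH_{i,w})G_i$.

MU $i\in\cN_w$ may send $X_i+\sqrt t\,G_i$ with probability $1/(1+t)$, and $0$ otherwise. This input meets the power budget. Mutual information is concave in the input distribution, so the equilibrium condition gives
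\[
\frac{h(Y_w+\sqrt t\,V_i)-h(Y_w-S_i)}{1+t}\le n(R_i+\epsilon).
\]
Since $nR_i=h(Y_w)-h(Y_w-S_i)$, it follows that
\[
h(Y_w+\sqrt t\,V_i)-h(Y_w)\le n(tR_i+2\epsilon).
\]
By \eqref{eqSub} we also have
\[
h(Y_w+\sqrt t\,Z')-h(Y_w)\le h(Z_w+\sqrt t\,Z')-h(Z_w)\le nK_wt.
\]
Let $V=Z'+\sum_{i\in\cN_w}V_i$. Adding its summands one at a time and using \eqref{eqSub}, we obtain
\[
h(Y_w+\sqrt t\,V)-h(Y_w)\le n\big(tK_w+tT_w+2N\epsilon\big).
\]

The entropy power inequality \cite{dct} states that $e^{2h(Y+U)/m}\ge e^{2h(Y)/m}+e^{2h(U)/m}$ for independent $Y,U$ in $\mathbb R^m$. Here $m=2K_wn$ and $h(V)-h(Y_w)=n(C_w(\ba)-\Phi_w)$. Writing $x=\exp\big((C_w(\ba)-\Phi_w)/K_w\big)$, we conclude that
\[
\log(1+tx)\le t(1+T_w/K_w)+2N\epsilon/K_w.
\]
Take $t=\sqrt\epsilon$, or let $t\to0$ if $\epsilon=0$. Since $T_w\le C^*$, the right side is at most $ct$, and exponentiating gives $x\le1+T_w/K_w+c\sqrt\epsilon$. Hence
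\[
C_w(\ba)-\Phi_w\le K_w\log(1+T_w/K_w)+c\sqrt\epsilon.
\]
Summing over $w$ and using the concavity of the logarithm proves \eqref{eqLog}.

For \eqref{eqTwo}, let $\ba^*$ and its WF solution attain $C^*$. Let $V_i$ now be the corresponding fresh Gaussian signal of MU $i$ at AP $\ba^*[i]$. With sums over the $i$ satisfying $\ba^*[i]=w$, inequality \eqref{eqSub} gives
\[
nC_w(\ba^*)\le h\Big(Y_w+\sum_iV_i\Big)-h(Z_w)\le n\Phi_w+\sum_i\big[h(Y_w+V_i)-h(Y_w)\big].
\]
If $\ba[i]\ne w$, the bracket is $n$ times the payoff of MU $i$ after deviating to this Gaussian strategy. If $\ba[i]=w$, it is at most that quantity, by \eqref{eqSub}. Each bracket is therefore at most $n(R_i+\epsilon)$. Summing over $w$ completes the proof.
\end{proof}

To turn Theorem \ref{thmEff} into a statement about throughput alone, we consider codes that the APs can decode.

\begin{definition}
A pair $(\ba,\br)$ is a decodable limit JEP if it is obtained from a sequence of $\epsilon_n$-JEPs of $\cG_n$ with association $\ba$ and finitely supported inputs, where $n\to\infty$, $\epsilon_n\to0$, $R_i\to r_i$ and $\frac1nH(X_i\mid Y_{\ba[i]})\to0$ for all $i$.
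\end{definition}

By Fano's inequality, the last condition holds for deterministic codes of bounded rate and vanishing error probability.

\begin{corollary}\label{corEff}
Let $(\ba,\br)$ be a decodable limit JEP, and put $b=r(\cN)/K$. Then
\begin{equation}\label{eqLaw}
C(\ba)/K\le b+\log(1+b),\qquad C^*/K\le2b.
\end{equation}
Moreover, some decodable limit JEP has throughput $C^*$.
\end{corollary}

\begin{proof}
For finitely supported inputs, $n\Phi\le\sum_iH(X_i)$ and $nR_i=H(X_i)-H(X_i\mid Y_{\ba[i]})$. Thus
\[
0\le\Phi-T\le\frac1n\sum_iH(X_i\mid Y_{\ba[i]})\to0,
\]
and Theorem \ref{thmEff} gives \eqref{eqLaw}. For the last claim, apply Theorem \ref{thmAbove} to a configuration with $r(\cN)=C^*$.
\end{proof}

\begin{remark}
Decodability cannot be dropped from Corollary \ref{corEff}. Suppose that two MUs share one channel, each with signal-to-noise ratio $g$. The Gaussian JEP delivers at most $2\log2$, while $C^*=\log(1+2g)$ is unbounded.
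\end{remark}

\section{A One-Pass Algorithm}\label{secAlg}
The algorithms of \cite{hong} let the MUs revise their choices repeatedly. Under A-3), one decision per MU is enough.

1) \textbf{Initialization}: Each AP $w$ sets $\bS_w=\bI$. Let $i=1$.

2) \textbf{AP Selection and WF}: MU $i$ learns the matrices $\bS_w$. It chooses an AP $w=\ba[i]$ and a feasible $\bQ_i$ that maximize
\[
\tfrac12\log\det(\bS_w+\bH_{i,w}\bQ_i\bH_{i,w}^\top)-\tfrac12\log\det\bS_w.
\]
It fixes its rate $r_i$ at this maximum.

3) \textbf{Update}: The chosen AP adds $\bH_{i,w}\bQ_i\bH_{i,w}^\top$ to $\bS_w$.

4) \textbf{Continue}: If $i<N$, increase $i$ and return to Step 2).

\begin{proposition}\label{propPass}
The algorithm outputs a stable configuration, however ties are broken. Hence $(\ba,\br)$ is a decodable limit JEP and satisfies \eqref{eqLaw}.
\end{proposition}

\begin{proof}
Let $\cB_{w,i}=\{j<i:\ba[j]=w\}$. Submodularity of $C_w(\cdot;\bQ)$ gives \eqref{eqConf}, and telescoping gives $r(\cB_{w,i})=C_w(\cB_{w,i};\bQ)$. Suppose that MU $i$ alone changes to $(w,\bQ_i',r_i')$. Constraint \eqref{eqConf} for $\cB_{w,i}\cup\{i\}$ then requires
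\[
r_i'\le C_w(\cB_{w,i}\cup\{i\};\bQ')-C_w(\cB_{w,i};\bQ).
\]
The right side was available to MU $i$ in Step 2), so $r_i'\le r_i$. The remaining claims follow from Theorem \ref{thmAbove} and Corollary \ref{corEff}.
\end{proof}

\begin{remark}
The arrival of a new MU leaves the AP, covariance and rate of every earlier MU unchanged. For $W=1$, the algorithm is the first round of iterative WF. The bound of \cite{yu} on the loss after that round grows linearly in $N$, whereas \eqref{eqLaw} does not involve $N$.
\end{remark}

The algorithm also produces the worst cases.

\begin{proposition}\label{propTight}
Both bounds in \eqref{eqLaw} are tight, already for multi-carrier networks.
\begin{enumerate}
\item For every $b>0$, there are single-AP networks and decodable limit JEPs with $r(\cN)/K=b$ for which $C(\ba)/K$ is arbitrarily close to $b+\log(1+b)$.
\item There are networks with two APs and two MUs, and decodable limit JEPs, for which $r(\cN)=C(\ba)$ and $C^*/r(\cN)$ is arbitrarily close to $2$.
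\end{enumerate}
\end{proposition}

\begin{proof}
All power budgets are $1$.

1) Take $K\ge2$ channels and $N=K^2$ MUs, and put $\rho=b/K$. MU $i$ has gain $e^{i\rho}(1-e^{-\rho})$ on channel $1$ and gain $1-e^{-\rho}$ on every other channel.

Suppose that MUs $1,\dots,i$ put all their power on channel $1$. The received power there, including noise, is $e^{i\rho}$. All $K$ partial derivatives of the concave objective of MU $i$ then equal $1-e^{-\rho}$, so its allocation is optimal in Step 2). By induction, the algorithm puts all power on channel $1$. This gives $r_i=\rho$ and $r(\cN)=bK$.

Now keep only MU $N$ on channel $1$, and let the others spread their power evenly over the remaining channels. This shows that
\[
C(\ba)\ge bK+\log(1-e^{-b/K})+(K-1)\log\big(1+(K+1)(1-e^{-b/K})\big).
\]
After division by $K$, the right side tends to $b+\log(1+b)$ as $K\to\infty$.

2) Give each AP one channel. MU 1 has gain $g$ at both APs. MU 2 has gain $g$ at AP 1 and gain $0$ at AP 2. If MU 1 selects AP 1, then so does MU 2, and $r(\cN)=C(\ba)=\log(1+2g)$. Since $C^*=2\log(1+g)$, the ratio tends to $2$ as $g\to\infty$.
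\end{proof}

\section{Conclusion}\label{secConc}
We studied joint AP selection and signal design when the APs use disjoint bands and the MUs may use arbitrary inputs. Selfishness forces WF when the MUs react to gains of order smaller than $n^{-1/2}$. At a tolerance of a sufficiently large constant times $n^{-1/2}$, equilibria approach the whole Pareto boundary. For decodable codes and vanishing tolerance, the worst-case loss is $\log(1+b)$ nats per channel within an association, and a factor of two overall.

Three questions remain open. We do not know the best exponent in \eqref{eqBelow}. We have not described every equilibrium rate vector above the threshold. Finally, our proofs use A-1) throughout, and it would be valuable to know what survives when the APs share spectrum.

\section{Appendix}
\subsection{Proof of Theorem \ref{thmBelow}}\label{appBelow}
Fix $w$ and drop it from the notation. Let $m=2K_wn$, $S=\sum_{i\in\cN_w}S_i$ and $Y=S+Z$. Note that $\E\|Y\|^2\le cn$. Write $\gamma=C_w(\ba)-\Phi_w$.

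We start with the first inequality. Let $\bar\bS$ be the covariance of one output symbol, averaged over the block. It arises from the feasible profile $\bar\bQ$. First-order optimality of $\bS^*$ therefore gives $\tr\big((\bS^*)^{-1}\bar\bS\big)\le2K_w$. The relative entropy in \eqref{eqBelow} equals
\[
\tfrac n2\log\det(2\pi\bS^*)+\tfrac n2\tr\big((\bS^*)^{-1}\bar\bS\big)-h(Y),
\]
which is at most $\frac n2\log\det(2\pi e\bS^*)-h(Y)=n\gamma$.

For the second inequality, define the smooth function
\[
f(y)=-\log\E\,e^{-\|y-S\|^2/2}\ge0.
\]
The density of $Y$ is $(2\pi)^{-m/2}e^{-f}$, and $\nabla f(y)=\E[Z\mid Y=y]$. We need two lemmas.

\begin{lemma}\label{lemF}
For all $y,v\in\mathbb R^m$,
\begin{equation}\label{eqGrad}
\|\nabla f(y)\|^2\le2f(y),\qquad f(y+v)\ge f(y)-\|v\|\sqrt{2f(y)}.
\end{equation}
Moreover, $\E f(Y)^2\le cn^2$.
\end{lemma}

\begin{proof}
Bayes' rule gives $\E[e^{\|Z\|^2/2}\mid Y=y]=e^{f(y)}$. The first bound follows by Jensen's inequality, as in \cite{jiang}. It implies that $\sqrt{2f}$ is $1$-Lipschitz. Squaring $\sqrt{2f(y+v)}\ge\big(\sqrt{2f(y)}-\|v\|\big)^+$ gives the second bound.

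A ball of radius $\varrho$ in $\mathbb R^m$ has volume at most $(2\pi e\varrho^2/m)^{m/2}$. Splitting according to whether $\|Y\|>\varrho$, we get
\[
\Pr\{f(Y)>u\}\le\frac{\E\|Y\|^2}{\varrho^2}+\Big(\frac{e\varrho^2}m\Big)^{m/2}e^{-u}.
\]
For $\varrho^2=me^{u/m-1}$, this is at most $ce^{-u/m}+e^{-u/2}$. Integrating against $2u\,du$ proves the last claim.
\end{proof}

In particular, $f$ grows at most quadratically and $\nabla f$ at most linearly. This justifies Gaussian integration by parts below. Put $\bar f(s)=\E f(s+Z)$.

\begin{lemma}\label{lemPert}
Let $s,v\in\mathbb R^m$, $\bD\succeq0$ and $Z'\sim\mathsf N(v,\bI+\bD)$. Put $\kappa^2=\|v\|^2+\|\bD\|_F^2$. Then, for an absolute constant $c_0$,
\[
\E f(s+Z')-\bar f(s)\ge\E\big[(v+\tfrac12\bD Z)^\top\nabla f(s+Z)\big]-c_0\,\kappa^{3/2}\bar f(s)^{1/2}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\kappa>\frac12$. Take $Z'=v+(\bI+\bD)^{1/2}Z$. Both $\E\|Z'-Z\|^2$ and $\E\|v+\frac12\bD Z\|^2$ are at most $\kappa^2$. By \eqref{eqGrad} and the Cauchy--Schwarz inequality, the left side is at least $-\kappa(2\bar f(s))^{1/2}$, and the expectation on the right is at most $\kappa(2\bar f(s))^{1/2}$. The claim holds with $c_0=4$.

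Now let $\kappa\le\frac12$. Let $L$ be the density of $Z'$ with respect to the law of $Z$, and define
\[
\ell(z)=v^\top z+\tfrac12(z^\top\bD z-\tr\bD),\qquad \psi=L-1-\ell.
\]
Then $\E\ell(Z)=\E\psi(Z)=0$, and
\[
\E f(s+Z')-\bar f(s)=\E[f(s+Z)\ell(Z)]+\E[f(s+Z)\psi(Z)].
\]
By Gaussian integration by parts, the first term is the expectation in the statement of the lemma.

To bound the second term, we use the Gaussian integrals
\begin{align*}
\E\ell(Z)^2&=\|v\|^2+\tfrac12\tr\bD^2,\\
\E[L(Z)\ell(Z)]&=\|v\|^2+\tfrac12v^\top\bD v+\tfrac12\tr\bD^2,\\
\log\E L(Z)^2&=v^\top(\bI-\bD)^{-1}v-\tfrac12\log\det(\bI-\bD^2).
\end{align*}
Put $\alpha=\|v\|^2+v^\top\bD v+\frac12\tr\bD^2\le\frac32\kappa^2$. The first two identities give
\[
\E\psi(Z)^2=\E L(Z)^2-1-\alpha.
\]
The eigenvalues of $\bD$ are at most $\frac12$, so the third identity gives
\[
\log\E L(Z)^2\le\alpha+2v^\top\bD^2v+\tr\bD^4\le\alpha+3\kappa^4.
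\]
Hence $\E\psi(Z)^2$ is at most an absolute constant times $\kappa^4$.

The Gaussian Poincar\'e inequality \cite{blm} and \eqref{eqGrad} give
\[
\operatorname{Var}f(s+Z)\le\E\|\nabla f(s+Z)\|^2\le2\bar f(s).
\]
Since $\psi(Z)$ has mean zero, $|\E[f(s+Z)\psi(Z)]|$ is at most an absolute constant times $\kappa^2\bar f(s)^{1/2}$. Finally $\kappa^2\le\kappa^{3/2}$.
\end{proof}

\textbf{Step 1) The test deviations.} Fix $t\in(0,1]$. Let MU $i\in\cN_w$ stay at AP $w$ and send
\[
X_i'=(1-t)X_i+\sqrt{2t-t^2}\,G_i,
\]
where $G_i\sim\mathsf N(0,\bI_n\otimes\bQ_i^*)$ is independent of everything else. This input meets the power budget. Let $Y^{(i)}$ be the resulting output, and put $\bB_i=\bI_n\otimes\bH_{i,w}\bQ_i^*\bH_{i,w}^\top$. Given all the original inputs, $Y^{(i)}$ has law $\mathsf N(S+v_i,\bI+\bD_i)$ with
\[
v_i=-tS_i,\qquad\bD_i=(2t-t^2)\bB_i.
\]
The corresponding random quantity $\kappa_i$ satisfies $\E\kappa_i^2\le ct^2n$. The equilibrium condition reads
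\begin{equation}\label{eqDev}
n\epsilon\ge h(Y^{(i)})-h(Y)=\E f(Y^{(i)})-\E f(Y)-D(Y^{(i)}\|Y).
\end{equation}

\textbf{Step 2) The error terms.} By convexity of relative entropy,
\[
D(Y^{(i)}\|Y)\le\tfrac12\E\big[\|v_i\|^2+\tr\bD_i-\log\det(\bI+\bD_i)\big]\le\tfrac12\E\kappa_i^2\le ct^2n.
\]
By the inequalities of H\"older and Jensen, and Lemma \ref{lemF},
\[
\E\big[\kappa_i^{3/2}\bar f(S)^{1/2}\big]\le(\E\kappa_i^2)^{3/4}\big(\E f(Y)^2\big)^{1/4}\le ct^{3/2}n^{5/4}.
\]
Apply Lemma \ref{lemPert} conditionally on the original inputs, insert it in \eqref{eqDev}, and sum over $i\in\cN_w$. Put $\bB=\sum_i\bB_i$. Since $t^2n\le t^{3/2}n^{5/4}$, we obtain
\begin{equation}\label{eqSum}
Nn\epsilon\ge-t\,\E[S^\top\nabla f(Y)]+\big(t-\tfrac{t^2}2\big)\E[Z^\top\bB\nabla f(Y)]-ct^{3/2}n^{5/4}.
\end{equation}

\textbf{Step 3) The first-order terms.} Let $\bJ=\E[\nabla f(Y)\nabla f(Y)^\top]$ be the Fisher information matrix of $Y$. Since $\nabla f(Y)=\E[Z\mid Y]$, we have $\E[Z\,\nabla f(Y)^\top]=\bJ\preceq\bI$. Integration by parts gives $\E[Y^\top\nabla f(Y)]=m$; it is valid because $\|Y\|\,\|\nabla f(Y)\|$ is integrable. Hence
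\[
\E[S^\top\nabla f(Y)]=m-\tr\bJ,\qquad\E[Z^\top\bB\nabla f(Y)]=\tr(\bB\bJ)\le cn.
\]
So \eqref{eqSum} becomes
\begin{equation}\label{eqSumTwo}
Nn\epsilon\ge t\big[\tr\big((\bI+\bB)\bJ\big)-m\big]-ct^{3/2}n^{5/4}.
\end{equation}

Stam's inequality \cite{stam,dct} states that a random vector $U\in\mathbb R^m$ with a smooth density, finite variance and Fisher information matrix $\bJ_U$ satisfies $e^{2h(U)/m}\tr\bJ_U\ge2\pi em$. Apply it to $U=(\bI+\bB)^{-1/2}Y$ and use $x-1\ge\log x$. Since $\bI+\bB=\bI_n\otimes\bS^*$, this gives
\[
\tr\big((\bI+\bB)\bJ\big)-m\ge\log\det\big(2\pi e(\bI+\bB)\big)-2h(Y)=2n\gamma.
\]

\textbf{Step 4) The stepsize.} Take $t=\theta/\sqrt n$ with $\theta\in(0,1]$. Dividing \eqref{eqSumTwo} by $nt$ gives
\[
2\gamma\le N\epsilon\sqrt n/\theta+c\sqrt\theta.
\]
If $0<\epsilon\sqrt n\le1$, choose $\theta=(\epsilon\sqrt n)^{2/3}$. If $\epsilon=0$, let $\theta\to0$. If $\epsilon\sqrt n>1$, use $\gamma\le C^*$. In each case $\gamma\le c(\epsilon\sqrt n)^{1/3}$. \hfill$\square$

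\subsection{Proof of Theorem \ref{thmAbove}}\label{appAbove}
\textbf{Step 1) Random codes.} Fix $\delta\in(0,1)$ and integers $M_i\ge1$. Give MU $i$ a codebook of $M_i$ words. Each symbol of each word is $\sqrt{1-\delta}\,\bQ_i^{1/2}\xi$, with an independent standard Gaussian vector $\xi$. The MU sends the word indexed by a uniform message $U_i$.

Let $d$ be the largest number of columns of any $\bH_{i,w}$. The empirical second moment matrix of the $nM_i$ vectors $\xi$ has expected squared Frobenius distance at most $d(d+1)/(nM_i)$ from $\bI$. If the distance is at most $\delta$, then
\begin{equation}\label{eqCov}
\frac1n\sum_\tau\E\big[X_i(\tau)X_i(\tau)^\top\,\big|\,\text{codebook}\big]\preceq(1-\delta^2)\bQ_i\preceq\bQ_i.
\end{equation}
In that case the power budget holds and $\bar\bQ_i\preceq\bQ_i$. By Markov's inequality,
\begin{equation}\label{eqFail}
\Pr\{\eqref{eqCov}\text{ fails for some }i\}\le\sum_i\frac{d(d+1)}{\delta^2nM_i}.
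\end{equation}

Fix $w$, and write $X$, $U$, $Y$ for the inputs, messages and output at this AP. Averaged over the codebooks, $(X,Y)$ is jointly Gaussian. Let $p$ denote the conditional and marginal densities of $Y$ under this law. For $\cA\subseteq\cN_w$, put
\[
M_\cA=\prod_{i\in\cA}M_i,\qquad\imath_\cA=\log\frac{p(Y\mid X)}{p(Y\mid X_{\cN_w\setminus\cA})}.
\]
The variable $\imath_\cA$ is a sum of $n$ independent Gaussian information densities. A real eigenmode with signal-to-noise ratio $\sigma$ contributes variance $\sigma/(1+\sigma)\le1$. Using the concavity of $C_w(\cA;\cdot)$, we therefore have
\begin{equation}\label{eqDens}
\E\imath_\cA=nC_w(\cA;(1-\delta)\bQ)\ge n(1-\delta)r(\cA),\qquad\operatorname{Var}\imath_\cA\le2K_wn.
\end{equation}

\textbf{Step 2) The codes are nearly decodable.} Take $M_i=\lceil e^{nr_i}\rceil$ and $\delta=\lambda/\sqrt n$, where $\lambda^2=4Nd(d+1)$. We may assume $n>\lambda^2$. For smaller $n$ the theorem holds with zero inputs and a large $c$, because all rates are at most $C^*$. The probability in \eqref{eqFail} is now at most $\frac14$.

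Let $x(u)$ be the tuple of words for the messages $u$. Averaged over the codebooks, the equivocation $H(U\mid Y)$ equals
\[
\E\log\sum_u\frac{p(Y\mid x(u))}{p(Y\mid X)}.
\]
Condition on $(U,X,Y)$. At most $M_\cA$ tuples $u$ differ from $U$ exactly on $\cA$. For each of them, $p(Y\mid x(u))$ has conditional mean $p(Y\mid X_{\cN_w\setminus\cA})$. By Jensen's inequality and \eqref{eqDens}, the average equivocation is at most
\[
\E\log\sum_{\cA\subseteq\cN_w}M_\cA e^{-\imath_\cA}\le N\log2+\sum_{\cA}\E(\log M_\cA-\imath_\cA)^+\le c\sqrt n.
\]

By Markov's inequality, we can fix codebooks that satisfy \eqref{eqCov} and whose equivocations, summed over the APs, are at most $c\sqrt n$. This proves the stated bound on $H(X_i\mid Y_{\ba[i]})$. It also gives
\[
n\Phi_w=I(U;Y)\ge nr(\cN_w)-c\sqrt n.
\]
On the other hand, $nF_w(\cA)\le\log M_\cA\le nr(\cA)+N\log2$, and submodularity gives $\Phi_w\le F_w(\cA)+F_w(\cN_w\setminus\cA)$. Consequently, for some $\eta=c/\sqrt n$,
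\begin{equation}\label{eqLin}
|F_w(\cA)-r(\cA)|\le\eta\quad\text{for all }w\text{ and }\cA\subseteq\cN_w.
\end{equation}
In particular $|R_i-r_i|\le2\eta$.

\textbf{Step 3) No deviation is profitable.} Suppose that a nonempty set $\cD$ of MUs deviates and that each member gains more than $3\eta$. Mark the new quantities with primes. For $i\in\cD$, let $\bQ_i'$ be the average covariance of the new input, and put $r_i'=R_i'-\eta>r_i$. For $j\notin\cD$, put $\bQ_j'=\bQ_j$ and $r_j'=r_j$.

We claim that $(\ba',\bQ',\br')$ is a configuration. Write a subset of $\cN_w'$ as $\cA\cup\cB$, with $\cA\subseteq\cD$ and $\cB\cap\cD=\emptyset$. If $\cA$ is empty, its constraint is unchanged. Otherwise, note that $F_w'(\cB)=F_w(\cB)$. Then \eqref{eqMarg}, \eqref{eqMax}, \eqref{eqCov} and \eqref{eqLin} give
\[
r'(\cA)\le R'(\cA)-\eta\le F_w'(\cA\cup\cB)-F_w(\cB)-\eta\le C_w(\cA\cup\cB;\bQ')-r(\cB).
\]
This proves the claim. If $|\cD|=1$, it contradicts stability. For arbitrary $\cD$, it contradicts Pareto optimality. \hfill$\square$

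\subsection{Proof of Theorem \ref{thmSharp}}\label{appSharp}
Part 1) is contained in Theorem \ref{thmAbove}.

For part 2), pass to a subsequence along which $\epsilon_n\sqrt n\to0$, the association $\ba$ is constant, and $\bar\bQ$ converges to some $\bQ$. By \eqref{eqMarg} and \eqref{eqMax}, the triple $(\ba,\bQ,\br)$ is a configuration. By Theorem \ref{thmBelow} and \eqref{eqMax}, we have $C_w(\cN_w;\bQ)=C_w(\ba)$ for all $w$.

Since $\br$ is Pareto optimal, every MU belongs to a set for which \eqref{eqConf} is tight. If $\cA,\cB\subseteq\cN_w$ are tight, then submodularity gives
\[
r(\cA\cup\cB)\ge C_w(\cA;\bQ)+C_w(\cB;\bQ)-C_w(\cA\cap\cB;\bQ)\ge C_w(\cA\cup\cB;\bQ),
\]
so their union is tight. Hence each $\cN_w$ is tight, and $r(\cN)=C(\ba)$.

For part 3), take a configuration with rate vector $\br$. Use the random codes of Appendix \ref{appAbove} with $\delta=1/n$ and $M_i=\lceil\exp(nr_i+n^{2/3})\rceil$, for large $n$. Let $q(y)=M_\cN^{-1}\sum_up(y\mid x(u))$ be the output density for given codebooks. The average of $n\Phi$ over the codebooks is
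\[
\E\imath_\cN-\E\log\frac{q(Y)}{p(Y)},
\]
and $\E\imath_\cN\ge(n-1)C^*$ by \eqref{eqDens}.

Group the tuples $u$ by the set $\cA$ on which they agree with $U$, and put
\[
\jmath_\cA=\log\frac{p(Y\mid X_\cA)}{p(Y)}=\imath_\cN-\imath_{\cN\setminus\cA}.
\]
Conditioning on $(U,X,Y)$ and applying Jensen's inequality as before, we get
\[
\E\log\frac{q(Y)}{p(Y)}\le\E\log\sum_{\cA\subseteq\cN}\frac{e^{\jmath_\cA}}{M_\cA}\le N\log2+\sum_{\cA\ne\emptyset}\E(\jmath_\cA-\log M_\cA)^+.
\]
From \eqref{eqDens} and $r(\cN)=C^*$, we have $\E\jmath_\cA\le nr(\cA)+C^*$ and $\operatorname{Var}\jmath_\cA\le cn$. For nonempty $\cA$ we also have $\log M_\cA\ge nr(\cA)+n^{2/3}$. The inequality $(x-u)^+\le x^2/(4u)$, valid for $u>0$, now bounds each term of the sum by $cn^{1/3}$. Thus the average of $n\Phi$ is at least $nC^*-cn^{1/3}$.

By \eqref{eqFail}, condition \eqref{eqCov} fails with probability at most $cn\exp(-n^{2/3})$. Since $n\Phi\le\log M_\cN\le cn$ always, these failures contribute $o(1)$ to the average. Hence some feasible codebooks satisfy $\Phi\ge C^*-cn^{-2/3}$.

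No profile has potential above $C^*$, so this profile is a $(cn^{-2/3})$-JEP. Finally, $F_w(\cA)\le r(\cA)+o(1)$ for every $\cA$, while $\Phi\to r(\cN)$. The argument that gave \eqref{eqLin} shows that $F_w(\cA)\to r(\cA)$, and therefore $R_i\to r_i$. \hfill$\square$

\end{document}
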